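# Counting, Then Composing: A Short Proof of the Circuit Transportability Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor for a new domain can sometimes be assembled from causal mechanisms learned in an old one. Jalaldoust and Bareinboim (2025) call this *circuit transportability*. They bound the excess risk of the assembled predictor by one source term for each shared mechanism and one target term for each new mechanism. We prove their theorem in half a page from Chernoff's bound and Jensen's inequality, for the same algorithm and with explicit constants. The proof tracks only the relative error of the counts, so it needs no strong convexity, generalization theorem or change of measure. The same idea proves their guarantee for adaptation without causal structure, with no count of the candidate structures. We also make explicit how large the samples must be, and show that both statements are false without such a requirement.

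## 1 Introduction

Data from one domain helps prediction in another when the two have something in common. In causal transportability theory, what they have in common is a set of mechanisms (Pearl and Bareinboim, 2011). Jalaldoust and Bareinboim (2025) allow the target to rewire source mechanisms into a new circuit. Their algorithm *circuit-TR* fits each mechanism on all the data that shares it and composes the results. Their Theorem 2.7 states that, with high probability, its excess risk is

$$
\mathcal O\Big(\frac{|\mathcal I|\,k^{c+1}}{\epsilon^2N}+\frac{(L-|\mathcal I|)\,k^{c+1}}{\epsilon\, n}\Big).\tag{1}
$$

Here $N$ and $n$ are the source and target sample sizes, and $|\mathcal I|$ of the $L$ composed mechanisms are shared. The vocabulary has size $k$, in-degrees are at most $c$, and $\epsilon$ is a positivity constant. Their Theorem 3.2 concerns *circuit-AD*, which selects the structure on held-out data. For a target with $T_*$ positions, it bounds the risk by

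$$
R(\mu_{\rm AD})=\mathcal O\Big(R(\mu_{\rm TR})+\sqrt{T_*^3\log T_*/n}\Big).\tag{2}
$$

The original argument for (1) shows that the risk is strongly convex, imports a fast rate for empirical risk minimization (ERM), moves that rate between domains by a density ratio, and decomposes the risk over positions. We observe instead that every fitted probability is a ratio of counts. If the counts have relative error $\eta$, each fitted probability has relative error $\mathcal O(\eta)$, and this remains true in whichever domain the table is used. Since probabilities sum to one, the first-order errors cancel, and each mechanism costs $\mathcal O(\eta^2)$.

The ingredients are classical. The closest argument we know is that of Abbeel, Koller and Ng (2005), who control local log-probabilities uniformly under positivity and sum the errors at first order, obtaining an $n^{-1/2}$ rate. Decomposing relative entropy over nodes is standard for Bayesian networks of known structure (Dasgupta, 1997; Canonne et al., 2016; Bhattacharyya et al., 2020). Our main display combines data processing and the chain rule (Cover and Thomas, 2006) with the $\chi^2$ bound on relative entropy (Gibbs and Su, 2002). Our comparison of odds follows Chan and Darwiche (2002).

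Sharper bounds without positivity are known for smoothed estimators and i.i.d. records, by longer arguments (Mourtada, 2025; Louati, 2026). They do not directly cover circuit-TR, which is unsmoothed and pools dependent records. For selection among candidates, see van der Laan, Dudoit and Keleş (2004) on bounded likelihoods, and Kostin et al. (2026) on causal domain adaptation in linear regression. We contribute the following.

1. **Circuit transportability** (Section 2). We prove (1), which we take as the main theorem, through a stronger finite-sample bound.
2. **Adaptation without causal structure** (Section 3). We prove (2) without its additive term once $n$ exceeds $1/\epsilon$ by logarithmic factors. For $n\ll1/\epsilon$ we give a counterexample, and we recover the guarantee when losses are bounded.

**Preliminaries.** The source and target are recursive structural causal models without unobserved confounding (Pearl, 2009). They have $T$ and $T_*$ causally ordered variables, each with an ordered list of parents and with values in a vocabulary of size $k\ge2$. Every configuration has probability greater than $\epsilon$ in each domain, so $k^{T_*}<1/\epsilon$. The data consist of $N$ complete source rows and $n$ complete target rows, all independent. Logarithms are natural.

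## 2 Circuit Transportability

Write $V_1,\dots,V_{T_*}$ for the target variables and $P^\star$ for their law. We predict $Y=V_{T_*}$ from $\mathbf X=V_{1:M}$. The index $i$ ranges over the $L=T_*-M\ge1$ positions after the prefix. Position $i$ has parents $\mathbf{Pa}_i$ and conditional table $p_i$, and $c\le T_*-1$ is the largest in-degree in the target.

The risk of a predictor is $R(\mu)=\mathbb E_{P^\star}[-\log\mu(Y\mid\mathbf X)]$. It is minimized by

$$
\mu_*(y\mid\mathbf x)=P^\star(y\mid \mathbf x)=\sum_{v_{M+1:T_*-1}}\ \prod_i p_i(v_i\mid\mathbf{pa}_i).\tag{3}
$$

The learner is given both causal diagrams and a *discrepancy oracle*. The oracle supplies the set $\mathcal J_i$ of source positions that have the same structural function and noise law as target position $i$. All these positions therefore have table $p_i$. Put $\mathcal I=\{i:\mathcal J_i\ne\emptyset\}$.

**Algorithm 1** (Circuit-TR; Jalaldoust and Bareinboim, 2025).

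1. For each $i$, pool the (parents, child) records at target position $i$ and at the source positions in $\mathcal J_i$. Let $C_i(a,y)$ be the number of records equal to $(a,y)$.
2. Fit the ERM table $\hat p_i(y\mid a)=C_i(a,y)/\sum_{y'}C_i(a,y')$, using any fixed distribution if the denominator is zero.
3. Return the predictor $\mu_{\rm TR}$ given by (3) with $\hat p_i$ in place of $p_i$.

The bound (1) has to be read as a statement about sufficiently large samples, as the next example shows.

**Example 2.1** (Empty cells). Let the target consist of a uniform bit $X$ and $Y=X\oplus U$, where $U\sim\mathrm{Bern}(3\epsilon)$ and $\epsilon<1/6$. Suppose no source position matches $Y$. With probability at least $1-3\epsilon n$, all $n\ge1$ target rows have $Y=X$. ERM then gives probability zero to a possible outcome, so $R(\mu_{\rm TR})=\infty$. If the source is instead a copy of the target, the same happens with probability at least $1-3\epsilon(N+n)$. $\square$

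The relevant sample size is thus the expected count in the rarest cell.

**Definition 2.2** (Effective count). Let $s_i=\min_{a,y}\mathbb E\,C_i(a,y)/\max(1,|\mathcal J_i|)$. By positivity, $s_i\ge\epsilon N$ for $i\in\mathcal I$, and $s_i\ge\epsilon n$ otherwise. $\square$

**Theorem 2.3** (Circuit-TR error rate). *Let $0<\delta<1$ and $\Lambda=\log(2Lk^{c+1}/\delta)$. If every $s_i\ge12\Lambda$, then with probability at least $1-\delta$,*

$$
R(\mu_{\rm TR})-R(\mu_*)\ \le\ 16\sum_i\frac{\Lambda}{s_i}\ \le\ 16\Big(k^{c+1}+\log\frac1\delta\Big)\Big(\frac{|\mathcal I|}{\epsilon^2N}+\frac{L-|\mathcal I|}{\epsilon\,n}\Big).\tag{4}
$$

Appendix A contains the proofs. At any fixed confidence level, (4) gives (1). The second inequality in (4) is deterministic and does not use the hypothesis on $s_i$, so that hypothesis holds automatically whenever the right side is at most $4/3$. It also holds once the relevant sample sizes reach $12\Lambda/\epsilon$, which matches Example 2.1 up to the logarithm. If every mechanism is shared, the last fraction is absent and $n=0$ is allowed.

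## 3 Adaptation without Causal Structure

Now suppose that the diagrams and the oracle are unknown, and let $n$ be even.

**Algorithm 2** (Circuit-AD; Jalaldoust and Bareinboim, 2025).

1. Split the target rows into training and validation halves.
2. For each pair of diagrams and each compatible partition of the $T+T_*$ positions into mechanism classes, run circuit-TR on the source data and the training half.
3. Return a candidate $\mu_{\rm AD}$ that minimizes $\hat R(\mu)$, the average of $-\log\mu(y\mid\mathbf x)$ over the validation half.

Sharing a mechanism is an equivalence relation, so one candidate is circuit-TR with the true structure. Call it $\mu^\circ$, and keep $\mu_{\rm TR}$ for the version trained on all the data. Again the sample cannot be arbitrarily small.

**Example 3.1** (Validation can select infinite risk). In Example 2.1, let the source be a copy of the target and let $N\to\infty$. Then $R(\mu_{\rm TR})\to R(\mu_*)\le\log2$. With probability at least $1-3\epsilon n-2^{1-n/2}$, every target row has $Y=X$ and the training half contains both values of $X$. The candidate with edge $X\to Y$ and no sharing then has zero validation loss. Hence so does $\mu_{\rm AD}$, which forces $R(\mu_{\rm AD})=\infty$. Thus (2) fails for $1\ll n\ll1/\epsilon$, whatever its constant. $\square$

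**Theorem 3.2** (Circuit-adaptation rate). *Let $0<\delta<1$ and $N\ge n$, and suppose that*

$$
\eta:=\sqrt{\frac{6\log(2/(\epsilon^2\delta))}{\epsilon n}}\le\frac12 .
$$

*Put $\kappa=(1+\eta)/(1-\eta)\le3$. With probability at least $1-\delta$,*

$$
R(\mu_{\rm AD})\ \le\ \kappa\,R(\mu^\circ)\ \le\ \kappa^{2L+1}R(\mu_*).\tag{5}
$$

*The first inequality does not need $N\ge n$.*

The first inequality gives (2), with constant $3$ and no additive term, when circuit-TR is trained on the same data as the candidates. The second covers training on all the data. Indeed, $R(\mu_*)\le R(\mu_{\rm TR})$, and $\kappa\le1+4\eta$ gives $\kappa^{2L+1}\le e^{12L\eta}$. Therefore

$$
R(\mu_{\rm AD})\le e\,R(\mu_{\rm TR})\qquad\text{once }\eta\le 1/(12L).
$$

Since $L\le\log_2(1/\epsilon)$, this threshold matches Example 3.1 up to logarithms. In the same range, $R(\mu_*)\le\log k$ gives the additive bound $R(\mu_{\rm AD})-R(\mu_{\rm TR})\le24L\eta\log k$.

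Theorem 3.2 is not a few-shot result, and by Example 3.1 a few-shot guarantee needs a further assumption. The original proof tacitly assumes bounded losses. With that assumption its argument works at every sample size, and we record it with a shorter and smaller count of the candidates.

**Proposition 3.3** (Bounded losses). *Suppose the tables are fitted by a fixed rule that keeps all entries at least $e^{-b}$, and let $S=T+T_*$. For every even $n\ge2$, with probability at least $1-\delta$,*

$$
R(\mu_{\rm AD})\le R(\mu^\circ)+2b\sqrt{\frac{S^2\log S+\log(2/\delta)}{n}} .
$$

For $T=\mathcal O(T_*)$, which the original proof also assumes, this has $T_*^2$ where (2) has $T_*^3$. The add-$\frac12$ smoothing used in the original experiments allows $b=\log(2TN+n+k)$.

## 4 Conclusions

Both rates follow from the relative accuracy of counts. Accurate pooled counts give tables that can be reused under any input distribution, at a cost quadratic in their error. Accurate validation counts preserve all nonnegative losses at once. The analysis retains the original restrictions to finite vocabularies, positivity, complete rows and no confounding.

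## A Proofs

We use the Chernoff–Hoeffding bounds (Dubhashi and Panconesi, 2009, Theorem 1.1). If $Z$ is a sum of $m$ independent $[0,1]$-valued variables, then for $0<\eta<1$ and $t>0$,

$$
\Pr\big(|Z-\mathbb EZ|>\eta\,\mathbb EZ\big)\le2e^{-\eta^2\mathbb EZ/3},\qquad \Pr\big(|Z-\mathbb EZ|>tm\big)\le2e^{-2mt^2}.
$$

The second bound, Hoeffding's, is needed only for Proposition 3.3.

### A.1 Proof of Theorem 2.3

**Counting.** Put $\eta_i=\sqrt{3\Lambda/s_i}\le1/2$. A source row adds at most $|\mathcal J_i|$ to $C_i(a,y)$, and a target row adds at most one. So $C_i(a,y)/\max(1,|\mathcal J_i|)$ is a sum of independent $[0,1]$-valued variables, one per row, whose total mean is at least $s_i$. There are at most $Lk^{c+1}$ counts. By Chernoff's bound and a union bound, with probability at least $1-\delta$ every $C_i(a,y)$ is within a factor $1\pm\eta_i$ of its mean.

The pooled positions all have table $p_i$, so $\mathbb EC_i(a,y)=p_i(y\mid a)\sum_{y'}\mathbb EC_i(a,y')$. Dividing each count by $\sum_{y'}C_i(a,y')$ therefore gives

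$$
\frac{1-\eta_i}{1+\eta_i}\le\frac{\hat p_i(y\mid a)}{p_i(y\mid a)}\le\frac{1+\eta_i}{1-\eta_i}.\tag{6}
$$

**Composing.** Fix such data, draw a fresh target row, and put $r_i=\hat p_i(V_i\mid\mathbf{Pa}_i)/p_i(V_i\mid\mathbf{Pa}_i)$. Since $\hat p_i(\cdot\mid a)$ sums to one, $\mathbb E_{P^\star}r_i=1$. Given $\mathbf X$ and $Y$, the intermediate variables have law $\prod_ip_i/\mu_*$, so

$$
\frac{\mu_{\rm TR}(Y\mid\mathbf X)}{\mu_*(Y\mid\mathbf X)}=\mathbb E_{P^\star}\Big[\prod_i r_i\ \Big|\ \mathbf X,Y\Big].\tag{7}
$$

Apply Jensen's inequality to (7), then $\log t\le t-1$ together with $\mathbb E_{P^\star}r_i=1$, and then (6):

$$
R(\mu_{\rm TR})-R(\mu_*)\le\sum_i\mathbb E_{P^\star}\log\frac1{r_i}\le\sum_i\mathbb E_{P^\star}\Big[\frac1{r_i}+r_i-2\Big]\le\sum_i\frac{4\eta_i^2}{1-\eta_i^2}\le\frac{16}3\sum_i\eta_i^2 .\tag{8}
$$

The last expression equals $16\sum_i\Lambda/s_i$, which proves the first inequality of (4).

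**Rewriting in terms of $\epsilon$.** Let $K=k^{T_*}$ and $u=K/k^{c+1}\in[1,1/\epsilon]$. Since $2Lk^{c+1}\le K^2\le e^K$, we have

$$
\Lambda\le K+\log\tfrac1\delta\le u\big(k^{c+1}+\log\tfrac1\delta\big).
$$

A target cell $\{\mathbf{Pa}_i=a,V_i=y\}$ contains at least $u$ full configurations, so $s_i\ge u\epsilon n$ for $i\notin\mathcal I$. For $i\in\mathcal I$ we have $s_i\ge\epsilon N\ge u\epsilon^2N$. The factor $u$ cancels in $\Lambda/s_i$, giving the second inequality. $\blacksquare$

### A.2 Proof of Theorem 3.2

Consider the validation counts of the pairs $(\mathbf x,y)$ and the pooled counts that define $\mu^\circ$. There are at most $(L+1)k^{T_*}\le\epsilon^{-2}$ of them. With the pooled counts scaled as in A.1, each has mean at least $\epsilon n/2$. By Chernoff's bound, all are within a factor $1\pm\eta$ of their means, except with probability at most $2\epsilon^{-2}e^{-\eta^2\epsilon n/6}=\delta$.

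The loss is nonnegative, so the validation counts alone give $(1-\eta)R\le\hat R\le(1+\eta)R$ for every predictor, including those of infinite risk. This proves the first inequality of (5):

$$
(1-\eta)R(\mu_{\rm AD})\le\hat R(\mu_{\rm AD})\le\hat R(\mu^\circ)\le(1+\eta)R(\mu^\circ).
$$

For the second, (6) and (7) apply to $\mu^\circ$ with $\eta_i=\eta$ and give $\kappa^{-L}\le\mu^\circ/\mu_*\le\kappa^L$ at every $(\mathbf x,y)$. Summing over the other labels gives $1-\mu^\circ\le\kappa^L(1-\mu_*)$. By Bernoulli's inequality,

$$
\frac1{\mu^\circ}=1+\frac{1-\mu^\circ}{\mu^\circ}\le1+\kappa^{2L}\Big(\frac1{\mu_*}-1\Big)\le\Big(\frac1{\mu_*}\Big)^{\kappa^{2L}}.
$$

Taking logarithms and expectations yields $R(\mu^\circ)\le\kappa^{2L}R(\mu_*)$. $\blacksquare$

### A.3 Proof of Proposition 3.3

Describe each position by a word in $[S]^S$: its class label, followed by its ordered parents, padded with its own index. These $S$ words determine the candidate, so there are at most $S^{S^2}$ candidates. Each prediction is a mixture of rows of the last table, so its loss lies in $[0,b]$.

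Condition on the source data and the training half. By Hoeffding's bound and a union bound, with probability at least $1-\delta$ every candidate satisfies

$$
|\hat R-R|\le b\sqrt{\big(S^2\log S+\log(2/\delta)\big)/n}.
$$

Apply this to both sides of $\hat R(\mu_{\rm AD})\le\hat R(\mu^\circ)$. $\blacksquare$

## B More details on positivity

In A.1, positivity of full configurations is used only in the final rewriting, where it absorbs the $\log L$ in $\Lambda$. The rate (1) does not depend on this convenience.

**Proposition B.1** (Local positivity). *Assume only that every (parents, child) cell has probability at least $\epsilon$ in each domain. If every $s_i\ge12\Lambda$, then with probability at least $1-2\delta$,*

$$
R(\mu_{\rm TR})-R(\mu_*)\le32\log\frac{3k^{c+1}}\delta\,\Big(\frac{|\mathcal I|}{\epsilon N}+\frac{L-|\mathcal I|}{\epsilon n}\Big).
$$

*Proof.* Let $\xi_i$ be the largest relative error among the counts of position $i$, capped at $1/2$, and put $Z_i=s_i\xi_i^2/3$. Chernoff's bound gives $\Pr(Z_i>z)\le2k^{c+1}e^{-z}$ for $z\ge0$. Integrating, $\mathbb Ee^{Z_i/2}\le1+2k^{c+1}\le3k^{c+1}$.

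By convexity, the same bound holds for the average $\bar Z$ of the $Z_i$ with weights proportional to $1/s_i$. Markov's inequality then gives $\bar Z\le2\log(3k^{c+1}/\delta)$ with probability at least $1-\delta$. On the event of A.1 the caps are inactive, so (8) holds with $\xi_i$ in place of $\eta_i$. It bounds the excess risk by $16\bar Z\sum_i1/s_i$, and the lower bounds in Definition 2.2 still apply. $\blacksquare$

## C Relation to the original proof

The argument of A.1 also avoids three gaps in the original derivation of (1).

1. **Empty cells.** The imported ERM bound is stated there for all sample sizes, which Example 2.1 rules out.
2. **Dependent records.** The pooled data are treated as $|\mathcal J_i|N+n$ samples, although records from one source row can be dependent. We sum over rows, which are independent.
3. **Excess risk.** The original bounds $R(\mu_{\rm TR})$ by the sum of the risks of the tables. It then subtracts $H(Y\mid\mathbf X)$ on the left and $H(V_{M+1:T_*}\mid\mathbf X)$ on the right. The second entropy is strictly larger when $L\ge2$, so the step does not follow. Applying Jensen's inequality to the ratio (7) gives the intended inequality directly.
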